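\documentclass{article}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\agr}{\mathrm{agg}}

\title{An elementary proof of the aggregation formula\\ for homothetic preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Which preference generates the total demand of a population? For finitely many consumers with homothetic preferences and fixed budgets, Sandomirskiy and Ushchev showed that its logarithmic expenditure function is the budget-weighted average of the individual ones. We give a short, self-contained proof based on one inequality for a single consumer, a consequence of $\ln t\leq t-1$. Summed along a segment of prices, the inequality gives the formula. Summed over an allocation, it gives the existence of the aggregate consumer, with equality of demand sets at all positive prices. The proof does not use Eisenberg's theorem, Shephard's lemma, differentiability, or Lagrange multipliers.
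\end{abstract}

\section{Introduction}

Several consumers with different tastes face the same prices. Can their total purchases be explained by a single preference, and if so, by which one? Suppose that there are finitely many consumers, that their budgets are fixed, and that their preferences are homothetic, continuous, monotone, convex, and non-degenerate. \cite{eisenberg} showed that an aggregate preference then exists. The main theorem of \citet[Theorem~1]{su} identifies it by the formula
\[
\ln E_\agr=\sum_k \beta_k\cdot\ln E_k,
\]
where $E_k$ is the expenditure function of consumer $k$ and $\beta_k$ is her share of the total budget. Their results on invariant domains, indecomposable preferences, and welfare bounds are built on this formula.

Sandomirskiy and Ushchev give two proofs, both of which take Eisenberg's theorem as an input. The first writes demand as a gradient by Shephard's lemma, appeals to the almost-everywhere differentiability of concave functions, and integrates an identity that holds off a null set. The second computes the indirect utility of Eisenberg's consumer by finding how she divides her money among the individuals. In this paper, we prove the formula together with the existence and uniqueness of the aggregate preference, and need none of these steps.

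\medskip

The key idea is to describe demand as the set of bundles at which an \emph{additive} inequality is tight. A consumer with homogeneous utility $u$, expenditure function $E$, and budget $b$ satisfies
\[
b\cdot\ln\frac{E(\vec p)\,u(\vec x)}{b}\ \leq\ \langle\vec p,\vec x\rangle-b
\]
for all positive prices $\vec p$ and all bundles $\vec x$, with equality exactly when she demands $\vec x$ at $\vec p$. The right-hand side is linear in the pair $(\vec x,b)$, so copies of this inequality can be added. We add them in two ways.

\begin{enumerate}[label=(\roman*)]
\item \emph{Along a segment of prices.} We move the aggregate consumer along the segment in $N$ equal steps and move the individuals in the opposite direction. All intermediate demands cancel, which leaves the formula with an error of order $1/N$.
\item \emph{Over an allocation.} The sum of the individual inequalities is an inequality of the same form for one consumer. It is tight exactly when every summand is tight, so this consumer's demand is the market demand.
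\end{enumerate}

Neither summation uses convexity. Hence existence and the formula, though not the uniqueness of the preference, carry over to non-convex preferences that satisfy the other assumptions.

\subsection{Related literature}

The aggregate utility~\eqref{eq_U} below is due to \cite{eisenberg}, who extended the linear case treated by \cite{eg}; see also \cite{chipman} and the survey by \cite{ss}. We borrow the definition of this utility and prove everything that we need about it. \cite{su} remark that their theorem and Eisenberg's are related by the duality for the infimal convolution, and our second summation is an elementary form of that duality.

The inequality is known in algorithmic economics in a different guise. The maximizers of $b\ln u(\vec x)-\langle\vec p,\vec x\rangle$ form the \emph{Gale demand} \citep{ns}. It coincides with ordinary demand for homogeneous utilities, and \cite{gtv} point to this coincidence as the reason why competitive equilibria maximize Nash welfare. Added over consumers, the inequality is weak duality for the Eisenberg--Gale program, whose dual appears in \cite{cole} and, for all continuous concave homogeneous utilities, in \cite{gag}.

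The first summation also has classical roots. The two-price bound~\eqref{eq_two_prices} is a linearized form of the Laspeyres and Paasche bounds of \cite{konus}. Chaining it is the usual comparison of upper and lower Riemann sums of a monotone function. It takes the place of the theorem that a closed proper convex function is determined by its subdifferential up to a constant \citep[Theorem~24.9]{rockafellar}.

Thus we claim neither the theorem nor these individual ideas as new. Our contribution is the proof assembled from them, in which the inequality and its equality case take one line and then yield both halves of the theorem.

\section{Preliminaries}\label{sec_prelim}

\paragraph{Notation.} The sets of non-negative and strictly positive vectors are $\R_+^n$ and $\R_{++}^n$, and $\langle\cdot,\cdot\rangle$ is the scalar product. Bundles belong to $\R_+^n$, prices to $\R_{++}^n$, and budgets are positive. Sums of sets are Minkowski sums. We put $\vec e=(1,\ldots,1)$ and $\ln 0=-\infty$.

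\paragraph{Preferences and demand.} The setting is that of \cite{su}. We call a preference over $\R_+^n$ \emph{homothetic} if it is represented by a utility $u\colon\R_+^n\to\R_+$ that is continuous, non-decreasing, concave, not identically zero, and homogeneous: $u(t\vec x)=t\,u(\vec x)$ for $t\geq0$. The demand $D(\vec p,b)$ is the set of maximizers of $u$ among the bundles with $\langle\vec p,\vec x\rangle\leq b$.

\paragraph{Expenditure functions.} The expenditure function is the cost of a unit of utility,
\[
E(\vec p)=\min\big\{\langle\vec p,\vec x\rangle\ :\ u(\vec x)\geq1\big\}.
\]
Since prices are positive, the minimum is attained, and it is positive because $u(\vec 0)=0$. Multiplying $u$ by a positive constant divides $E$ by that constant. A homothetic preference is determined by its expenditure function; Appendix~\ref{app_basics} recalls the proof of this standard fact.

Every bundle satisfies
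\begin{equation}\label{eq_cost}
E(\vec p)\,u(\vec x)\leq\langle\vec p,\vec x\rangle.
\end{equation}
This is trivial if $u(\vec x)=0$, and otherwise follows by using $\vec x/u(\vec x)$ in the definition of $E$. Hence no affordable bundle has utility above $b/E(\vec p)$. A minimizer in the definition of $E$, scaled to cost $b$, reaches this level. So the maximal affordable utility is $b/E(\vec p)$, and
\begin{equation}\label{eq_demand}
D(\vec p,b)=\big\{\vec x\ :\ E(\vec p)\,u(\vec x)=\langle\vec p,\vec x\rangle=b\big\}\neq\emptyset.
\end{equation}

\begin{lemma}\label{lm_key}
For all prices $\vec p$, budgets $b$, and bundles $\vec x$, affordable or not,
\begin{equation}\label{eq_key}
b\cdot\ln\frac{E(\vec p)\,u(\vec x)}{b}\ \leq\ \langle\vec p,\vec x\rangle-b,
\end{equation}
with equality if and only if $\vec x\in D(\vec p,b)$.
\end{lemma}

\begin{proof}
By $\ln t\leq t-1$ and~\eqref{eq_cost},
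\[
b\cdot\ln\frac{E(\vec p)\,u(\vec x)}{b}\ \leq\ E(\vec p)\,u(\vec x)-b\ \leq\ \langle\vec p,\vec x\rangle-b.
\]
As $\ln t=t-1$ only for $t=1$, both inequalities are tight exactly on the set~\eqref{eq_demand}.
\end{proof}

If $\vec x\in D(\vec p,b)$, then $u(\vec x)/b=1/E(\vec p)$ and $b=\langle\vec p,\vec x\rangle$. Inequality~\eqref{eq_key} at any other price vector $\vec q$ therefore reads
\begin{equation}\label{eq_two_prices}
b\cdot\big(\ln E(\vec q)-\ln E(\vec p)\big)\ \leq\ \langle\vec q-\vec p,\ \vec x\rangle\qquad\text{for }\vec x\in D(\vec p,b).
\end{equation}

\section{Preference aggregation}

There are $m\geq 1$ consumers with homothetic preferences. Consumer $k$ has utility $u_k$, expenditure function $E_k$, demand $D_k$, and budget $b_k$. Let $B=\sum_k b_k$ and $\beta_k=b_k/B$.

\begin{definition}\label{def_aggregate}
A homothetic preference with demand $D_\agr$ is an aggregate preference of the population if
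\begin{equation}\label{eq_aggregate}
D_\agr(\vec p,B)=\sum_{k=1}^m D_k(\vec p,b_k)\qquad\text{for all }\vec p\in\R_{++}^n.
\end{equation}
\end{definition}

This is an equality of sets, required also at prices where expenditure functions have no gradient.

\begin{example}
Let $u_1(\vec x)=x_1$, $u_2(\vec x)=x_1+x_2$, and $b_1=b_2=1$. The function $E_2(\vec p)=\min\{p_1,p_2\}$ has a kink at $\vec p=(1,1)$. At these prices, the aggregate consumer must demand every point of the segment from $(2,0)$ to $(1,1)$, and nothing else.
\end{example}

\begin{theorem}[\citealp{eisenberg,su}]\label{th_main}
Every finite population of consumers with homothetic preferences and positive budgets has exactly one aggregate preference. For a suitable scaling of its utility, its expenditure function satisfies
\begin{equation}\label{eq_formula}
\ln E_\agr(\vec p)=\sum_{k=1}^m\beta_k\cdot\ln E_k(\vec p)\qquad\text{for all }\vec p\in\R_{++}^n.
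\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the formula and uniqueness.} Take any aggregate preference and put
\[
f=B\cdot\ln E_\agr-\sum_k b_k\cdot\ln E_k.
\]
For each $\vec p$, pick bundles $\vec x_k(\vec p)\in D_k(\vec p,b_k)$. Their sum $\vec x(\vec p)$ belongs to $D_\agr(\vec p,B)$. Write~\eqref{eq_two_prices} for the aggregate consumer, write it for each individual with $\vec p$ and $\vec q$ exchanged, and add:
\[
f(\vec q)-f(\vec p)\ \leq\ \big\langle\vec q-\vec p,\ \vec x(\vec p)-\vec x(\vec q)\big\rangle\qquad\text{for all }\vec p,\vec q.
\]
Apply this bound to consecutive points $\vec p^j=\vec p+\frac jN(\vec q-\vec p)$, $j=0,\ldots,N$, and sum. Both sides telescope:
\[
f(\vec q)-f(\vec p)\ \leq\ \sum_{j=0}^{N-1}\Big\langle\frac{\vec q-\vec p}{N},\ \vec x(\vec p^j)-\vec x(\vec p^{j+1})\Big\rangle\ =\ \frac1N\big\langle\vec q-\vec p,\ \vec x(\vec p)-\vec x(\vec q)\big\rangle.
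\]
Letting $N\to\infty$ gives $f(\vec q)\leq f(\vec p)$ for all $\vec p$ and $\vec q$, so $f$ is constant. Rescaling the aggregate utility makes the constant zero, which is~\eqref{eq_formula}. Since the expenditure function determines the preference, there is at most one aggregate preference.

\medskip
\emph{Step 2: existence.} An \emph{allocation} of $\vec x$ is a list of bundles $\vec x_1,\ldots,\vec x_m$ with sum $\vec x$. Define
\begin{equation}\label{eq_U}
U(\vec x)=\max_{\text{allocations of }\vec x}\ \prod_k\left(\frac{u_k(\vec x_k)}{\beta_k}\right)^{\beta_k}
\qquad\text{and}\qquad
G(\vec p)=\prod_k E_k(\vec p)^{\beta_k}.
\end{equation}

We first check that $U$ represents a homothetic preference. Allocations are given by $x_{k,i}=\theta_{k,i}\,x_i$, where the shares $\theta_{k,i}\geq0$ with $\sum_k\theta_{k,i}=1$ range over a compact set that does not depend on $\vec x$. The maximand is continuous in $(\theta,\vec x)$, and it is non-decreasing and homogeneous in $\vec x$. So the maximum is attained, and $U$ is continuous, non-decreasing, and homogeneous. It is positive at $\sum_k\vec x_k$ whenever all $u_k(\vec x_k)$ are positive. Finally, the weighted geometric mean is concave and non-decreasing, so the maximand is concave in $(\vec x_1,\ldots,\vec x_m)$. Mixing optimal allocations of two bundles shows that $U$ is concave.

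Now add the inequalities~\eqref{eq_key} of the $m$ consumers at an allocation of $\vec x$:
\[
B\cdot\ln\left[\frac{G(\vec p)}{B}\prod_k\left(\frac{u_k(\vec x_k)}{\beta_k}\right)^{\beta_k}\right]
=\sum_k b_k\cdot\ln\frac{E_k(\vec p)\,u_k(\vec x_k)}{b_k}\ \leq\ \langle\vec p,\vec x\rangle-B.
\]
Equality holds if and only if $\vec x_k\in D_k(\vec p,b_k)$ for every $k$. Maximizing over allocations, we get
\begin{equation}\label{eq_summed}
B\cdot\ln\frac{G(\vec p)\,U(\vec x)}{B}\ \leq\ \langle\vec p,\vec x\rangle-B,
\qquad\text{with equality if and only if }\ \vec x\in\sum_k D_k(\vec p,b_k).
\end{equation}
On the budget set $\langle\vec p,\vec x\rangle\leq B$, the right-hand side is at most zero, so $U(\vec x)\leq B/G(\vec p)$. An affordable bundle that attains this level makes the left-hand side zero. It thus forces equality in~\eqref{eq_summed} and belongs to $\sum_kD_k(\vec p,b_k)$. Conversely, each bundle in this non-empty set costs $B$ and gives equality in~\eqref{eq_summed}, so it attains the level $B/G(\vec p)$. Hence the demand of $U$ satisfies~\eqref{eq_aggregate}.
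\end{proof}

Zero prices can be included by defining $E$ on $\R_+^n$ with an infimum in place of the minimum. Exchanging two infima shows that $E(\vec p+\varepsilon\vec e)$ decreases to $E(\vec p)$ as $\varepsilon\downarrow0$. Therefore the identity $E_\agr=\prod_kE_k^{\beta_k}$ holds on all of $\R_+^n$.

\subsection{Connection to earlier proofs}

The two steps are independent, and each replaces one of the proofs of \cite{su}.

Step 1 replaces the gradient proof, and a reader who grants Eisenberg's theorem can stop there. The gradient proof occupies only a few lines, but it calls on three facts: demand is $b\cdot\nabla\ln E$ where the gradient exists, a concave function has a gradient almost everywhere, and a locally Lipschitz function on $\R_{++}^n$ whose gradient vanishes almost everywhere is constant. Inequality~\eqref{eq_two_prices} holds for every demanded bundle at every price. There is no exceptional set to control, and one telescoping sum does the work of all three facts.

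Step 2 replaces both Eisenberg's theorem and the proof in their Appendix~C.1. Indeed, it shows that the maximal affordable value of $U$ is $B/G(\vec p)$, so $G$ is the expenditure function of $U$. That appendix needs a rescaling argument and the equality case of Jensen's inequality to show that an optimal allocation spends the share $\beta_k$ on consumer $k$. Here this is automatic, because~\eqref{eq_key} is strict for a consumer who spends more or less than her budget.

One could also start from the results of \cite{gag}, which identify market demand with the superdifferential of $\sum_kb_k\ln E_k$. That route uses a set-valued Shephard's lemma, which they derive from Danskin's theorem, along with the sum and chain rules of subdifferential calculus. In~\eqref{eq_summed}, both inclusions between the demand sets come from the fact that a sum of inequalities is tight if and only if each of them is.

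\subsection{Application: non-convex preferences}

Concavity of utilities entered twice: to show that $U$ is concave, and to recover a preference from its expenditure function. It played no part in~\eqref{eq_cost}--\eqref{eq_two_prices} or in either summation. The same proof therefore gives the following.

\begin{corollary}
Let $u_1,\ldots,u_m\colon\R_+^n\to\R_+$ be continuous, non-decreasing, homogeneous, and not identically zero, and let the budgets be positive. Then the utility~\eqref{eq_U} has the same four properties, and its demand satisfies~\eqref{eq_aggregate}. Every utility with these properties whose demand satisfies~\eqref{eq_aggregate} obeys~\eqref{eq_formula} after rescaling.
\end{corollary}

The demand sets may now be non-convex, and they are matched without passing to convex hulls. The preference itself need not be unique, even for $m=1$. The utilities $\max\{x_1,x_2\}$ and $\sqrt{x_1^2+x_2^2}$ represent different preferences, yet under both the consumer demands exactly those bundles that spend the whole budget on a single cheapest good.

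\appendix

\section{Convex analysis basics}\label{app_basics}

We recall why a homothetic preference is determined by its expenditure function. This fact is needed only for the uniqueness claim in Theorem~\ref{th_main}. By homogeneity, $u$ is determined by the set $X=\{\vec x\in\R_+^n: u(\vec x)\geq1\}$, so it suffices to show that
\[
X=\big\{\vec x\in\R_+^n\ :\ \langle\vec p,\vec x\rangle\geq E(\vec p)\ \text{ for all }\vec p\in\R_{++}^n\big\}.
\]
The inclusion $\subset$ follows from the definition of $E$. For the converse, let $\vec x\in\R_+^n\setminus X$. The set $X$ is non-empty, closed, and convex, so the separating hyperplane theorem gives a vector $\vec q\in\R^n$ with
\[
\langle\vec q,\vec x\rangle<c=\inf_{\vec y\in X}\langle\vec q,\vec y\rangle.
\]
Since $X+\R_+^n\subset X$ and $c>-\infty$, we have $\vec q\in\R_+^n$. For small $\varepsilon>0$, the positive price vector $\vec p=\vec q+\varepsilon\vec e$ satisfies $\langle\vec p,\vec x\rangle<c\leq E(\vec p)$. Thus $\vec x$ does not belong to the set on the right.

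\end{document}
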